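# Characterizing Rare Errors of Black-Box Sequence Classifiers: Near-Optimal Automata of Quasi-Polynomial Size under Finite-State Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract:** On-the-fly property checking describes the errors of a sequence classifier, such as a recurrent neural network (RNN), by a deterministic finite automaton (DFA) learned from queries. Its probably approximately correct (PAC) criterion is uninformative when errors are rare, and may be unattainable when they do not form a regular language. This paper proves a guarantee that covers both situations. Let $E$ be an arbitrary set of erroneous words of length $\ell$. Suppose it has probability $p>0$ under a known $m$-state sampler whose state is determined by the letters emitted. From membership queries and random elements of $E$, we compute, with high probability, a DFA that disagrees with $E$ with probability at most $(1+\gamma)\,\mathrm{opt}_n+\epsilon p$. Here $\mathrm{opt}_n$ is the least disagreement of an automaton with $n$ states per position. The output may be larger than that automaton: it has $(nm\ell/\gamma\epsilon)^{O(\gamma^{-2}\log^2\ell)}$ states. The running time is polynomial in this bound and the input length, and neither bound depends on $p$. The method also approximates the best $F_1$ score, and membership queries alone give error $(1+\gamma)\,\mathrm{opt}_n+\epsilon$.

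**Keywords:** black-box property checking; automata extraction; agnostic learning; rare errors

## 1. Introduction

A counterexample shows that a classifier violates a requirement, but it does not show which other inputs fail. An automaton for the failing inputs says much more. One can measure its language, draw new tests from it, and intersect it with other properties.

Mayr, Yovine and Visca [1] proposed to learn such an automaton directly. They place a network $C$ and its requirements in a single black box, whose language $\Psi(C)$ is the set of violations. They then run Bounded-$L^*$ [2], a version of Angluin's algorithm [3] with a cap on the number of states. The accuracy of the result is certified by sampling.

Two gaps remain. First, the errors of a network need not form a regular language. If the learner stops with an inaccurate DFA, its certificate does not say whether a much better small DFA exists. Experiments indicate that structured deviations from a regular language do mislead $L^*$-type learners [4]. Second, a well-trained network fails rarely. If its failure probability $p$ is below the accuracy parameter, the empty DFA already meets the PAC criterion.

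A satisfactory guarantee should therefore compare the output with the *best* small automaton, as in agnostic learning [5]. It should measure accuracy *relative to $p$*, and the output should still be a DFA.

This paper achieves all three for an arbitrary black box, on words of bounded length $\ell$ drawn from a known finite-state sampler. Given membership queries and random counterexamples, the algorithm returns a DFA with error at most

$$(1+\gamma)\,\mathrm{opt}_n+\epsilon p .$$

For fixed $\gamma$, the running time and the number of states are quasi-polynomial, even if $p$ is exponentially small. In terms of memory, an $s$-bit monitor is matched by one with $O(\gamma^{-2}\log^2\ell\cdot(s+\log(m\ell/\gamma\epsilon)))$ bits. We do not obtain polynomial size. We know of no earlier algorithm that returns a DFA within a constant factor of $\mathrm{opt}_n$ in time subexponential in $n$ and $\ell$, even for frequent errors and uniform sampling.

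The difficulty is that an automaton discards information after every letter. If prefixes are merged according to their observed behavior, the same irregularities can cause a wrong merge at every position. The direct analysis then loses a factor $\ell$.

We remove this factor in two steps. Candidate states are averages over fragments of counterexamples, nested along the binary expansion of the position. Their total variance is only $O(\log\ell)\cdot\mathrm{opt}_n$. Transitions are then chosen by a smoothed dynamic program, which pays for the variance of an average instead of its standard deviation.

Section 2 defines the problem, and Section 3 introduces the smoothed objective. Section 4 gives the algorithm and proves the main results. Section 5 applies them to property checking. Section 6 discusses earlier work, and Section 7 concludes.

## 2. Learning Against the Best Automaton

Fix a finite alphabet $\Sigma$ and a length $\ell\ge2$. A *layered automaton* has layers of states numbered $0,\dots,\ell$, with a single initial state in layer $0$. Each letter takes a state of layer $t<\ell$ to a state of layer $t+1$. Some states of layer $\ell$ are accepting. The *width* is the largest size of a layer.

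An $n$-state DFA unrolls to a layered automaton of width at most $n$. Conversely, a layered automaton becomes a DFA after adding a sink. We identify automata with their languages.

A *sampler* is a layered automaton in which each state $\sigma$ before layer $\ell$ carries a rational distribution on $\Sigma$. It emits a letter $a$ and moves to the successor $\sigma a$. The learner is given a sampler of width $m$, which defines a distribution $\mathcal D$ on $\Sigma^\ell$. Product distributions and Markov chains are examples.

The *error language* is an arbitrary set $E\subseteq\Sigma^\ell$, with indicator $f$ and probability $p=\mathcal D(E)$. In the setting of [1], $E=\Psi(C)\cap\Sigma^\ell$. The oracle $\mathbf{MQ}$ evaluates $f$. When $p>0$, the oracle $\mathbf{EX}^+$ returns independent words from $\mathcal D$ conditioned on $E$. Algorithms may toss coins of rational bias.

Let $\mathrm{opt}_n$ be the minimum of $\mathcal D(A\oplus E)$ over layered automata $A$ of width at most $n$. We also allow unequal costs for the two kinds of mistake. For $\alpha\in(0,1/2]$, define

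$$\mathcal E_\alpha(H)=\alpha\,\mathcal D(H\setminus E)+(1-\alpha)\,\mathcal D(E\setminus H). \tag{1}$$

Let $\mathrm{opt}_{n,\alpha}$ be its minimum over the same automata. Thus $\mathrm{opt}_n=2\,\mathrm{opt}_{n,1/2}$.

Shorter words can be padded with an end marker, which the black box and the competing automata ignore. In the output, a state is then declared accepting if the remaining markers lead from it to acceptance. This covers words of length at most $\ell$. It also lets us assume that $\ell$ is a power of two. We put $d=1+\log_2\ell$.

A *row at time $t$* is a function $c:\Sigma^{\ell-t}\to[0,1]$. For a word $u$, write $(c\cdot u)(y)=c(uy)$. At a sampler state $\sigma$ of layer $t$, let $Y$ be the random suffix generated from $\sigma$. For real functions on $\Sigma^{\ell-t}$, put

$$\langle c,h\rangle=\mathbb E[c(Y)h(Y)],\qquad \|c\|^2=\langle c,c\rangle,\qquad |c|=\mathbb E\,|c(Y)| .$$

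These quantities are always taken at the current sampler state, which we omit from the notation. Rows satisfy $\|c\|^2\le|c|$. If $U$ consists of a fixed number of letters generated from $\sigma$, then

$$\mathbb E\langle c\cdot U,h\cdot U\rangle=\langle c,h\rangle,\qquad \mathbb E|c\cdot U|=|c|. \tag{2}$$

## 3. A Smooth Objective

We first build an automaton with random transitions. Its acceptance probability is a row $h$ at time $0$, and (1) extends to the affine function

$$\mathcal E_\alpha(h)=(1-\alpha)p+\alpha|h|-\langle f,h\rangle .$$

For $0<\lambda\le1/8$, put $\beta=1+2\lambda$, so that $\beta^2\le2$. The *gain* of a row $h$ against a row $c$ is

$$\Gamma(c,h)=\beta\langle c,h\rangle-\alpha|h|-\lambda\|h\|^2 . \tag{3}$$

Since $\|f\|^2=p$,

$$\Gamma(f,h)=(1-\alpha+\lambda)p-\mathcal E_\alpha(h)-\lambda\|f-h\|^2 . \tag{4}$$

The quadratic term makes the best attainable gain a smooth function of $c$. This is a standard device in convex optimization [6].

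**Lemma 1.** *Let $K$ be a convex polytope of rows that contains $0$, and let $G(c)=\max_{h\in K}\Gamma(c,h)$.*

1. *$G$ is convex. If $c'\le c$ pointwise, then $0\le G(c)-G(c')\le2|c-c'|$.*
2. *For all rows $c,c'$, we have $G(c)-G(c')\le(2/\lambda)\|c\|\,\|c-c'\|$.*
3. *If $c$ is a random row with mean $\bar c$, then $\mathbb E\,G(c)\le G(\bar c)+\mathbb E\|c-\bar c\|^2/(2\lambda)$.*

**Proof.** The function $G$ is a maximum of nondecreasing affine functions. If $h_c$ attains $G(c)$, then

$$G(c)-G(c')\le\beta\langle c-c',h_c\rangle .$$

This proves part 1. Since $0\in K$, we have $\Gamma(c,h_c)\ge0$, and so $\lambda\|h_c\|\le\beta\|c\|$. Part 2 follows by Cauchy–Schwarz.

Optimality over the convex set $K$ gives $\Gamma(\bar c,h)\le G(\bar c)-\lambda\|h-h_{\bar c}\|^2$ for every $h\in K$. Therefore

$$
\begin{aligned}
\Gamma(c,h)&\le G(\bar c)+\beta\langle c-\bar c,h_{\bar c}\rangle+\beta\|c-\bar c\|\,\|h-h_{\bar c}\|-\lambda\|h-h_{\bar c}\|^2\\
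&\le G(\bar c)+\beta\langle c-\bar c,h_{\bar c}\rangle+\frac{\beta^2}{4\lambda}\|c-\bar c\|^2 .
\end{aligned}
$$

Maximize over $h$ and take expectations. The linear term vanishes, which proves part 3. $\square$

## 4. Error Characterization from Fragments of Counterexamples

Assume $p>0$. Given rational $\alpha\in(0,1/2]$ and $\gamma,\epsilon\in(0,1)$, set

$$
\begin{gathered}
w=nm,\qquad \lambda=\frac{\alpha\gamma}{4},\qquad \tau=\frac{\epsilon}{12\ell},\qquad k=\Big\lceil\frac{d}{\lambda^2}\Big\rceil,\qquad M=\Big\lceil\frac{16d}{\lambda^2\tau^2}\Big\rceil,\\
\theta=\frac{\tau}{4dw^2},\qquad N=\Big\lceil\frac2\theta\ln\frac{4d}{\tau}\Big\rceil,\qquad R=w^2MN .
\end{gathered}
$$

Note that $M\ge k\ge4d$.

### 4.1. The Algorithm

For $1\le t\le\ell$, let $\pi(t)$ be $t$ with the lowest $1$ of its binary expansion changed to $0$. Iterating $\pi$ cuts the positions $1,\dots,t$ into at most $d$ intervals. For example, $t=13$ gives $(0,8]$, $(8,12]$ and $(12,13]$.

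For each $1\le t<\ell$, draw $R$ fresh words from $\mathbf{EX}^+$ and keep their fragments in positions $(\pi(t),t]$. These fragments form the *pool* $U_t$. Introduce a blank symbol $\bot$ with $c\cdot\bot=0$. Define lists of rows by $\mathcal L_0=\{f\}$ and

$$\mathcal L_t=\Big\{\frac1k\sum_{j=1}^k c\cdot u_j\;:\;c\in\mathcal L_{\pi(t)},\ u_1,\dots,u_k\in U_t\cup\{\bot\}\Big\}. \tag{5}$$

A listed row is stored as a sequence of at most $d$ tuples of fragments, so $\mathcal L_t$ has at most $(R+1)^{kd}$ entries. One membership query gives an unbiased estimate of $c(y)$: choose a random fragment from each tuple, concatenate them, and append $y$. If a blank is chosen, the estimate is zero.

The automaton has a state $(\sigma,c)$ in layer $t<\ell$ for each sampler state $\sigma$ of that layer and each $c\in\mathcal L_t$. Every layer after the first also has a rejecting state, from which no word is accepted. Layer $\ell$ has one accepting state in addition.

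The states *available at $\sigma$* are the rejecting state and the states $(\sigma,c)$ of that layer. In layer $\ell$, both states are available. Each state computes a row, namely its acceptance probability as a function of the suffix. Write $h_{\sigma,c}$ for the row computed by $(\sigma,c)$.

---

**Algorithm 1:** One trial

1. Draw the pools and form the lists (5).
2. For $t=\ell-1,\dots,0$, for each state $(\sigma,c)$ of layer $t$, and for each letter $a$:
   - Choose a distribution on the states available at $\sigma a$ whose mean row $h$ nearly maximizes $\Gamma(c\cdot a,h)$.
   - Use it as the random transition of $(\sigma,c)$ on $a$.
3. Independently replace every random transition by one draw from its distribution.
4. Return the resulting layered automaton $H$.

---

The number of states, including a final sink, is at most

$$W=(\ell+1)\big(m(R+1)^{kd}+2\big)=\Big(\frac{nm\ell}{\alpha\gamma\epsilon}\Big)^{O\left(\log^2\ell/(\alpha\gamma)^2\right)} . \tag{6}$$

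At a sampler state of layer $t\ge1$, let $G_t$ be the function of Lemma 1 for the convex hull of the rows computed by the available states.

**Lemma 2.** *Let $\delta'\in(0,1)$. Algorithm 1 can be implemented in time polynomial in $W$, the input length and $\log(1/\delta')$, with the following guarantee. Whatever the pools are, with probability at least $1-\delta'$ every state $(\sigma,c)$ of every layer $t<\ell$ satisfies*

$$\Gamma(c,h_{\sigma,c})\ge\mathbb E_a\,G_{t+1}(c\cdot a)-\tfrac34\tau|c|-\tfrac14\tau p, \tag{7}$$

*where $a$ is the letter emitted from $\sigma$.*

**Proof.** Put $\xi=\alpha\tau/8$ and $\zeta=\tau p_{\min}^\ell/8$, where $p_{\min}$ is the least positive letter probability of the sampler. Then $\zeta\le\tau p/8$.

Fix $\sigma,c,a$ and write $c'=c\cdot a$. For rows $h',h''$ of available states, the values $|h'|$ and $\langle h',h''\rangle$ are computed exactly from those of the next layer.

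If $|h'|>0$, the ratio $\langle c',h'\rangle/|h'|$ is the mean of $c'(y)$ for a suffix $y$ conditioned on acceptance from that state. Such a suffix can be generated letter by letter, because all acceptance probabilities are known. By Hoeffding's inequality, $O(\xi^{-2}\log(W|\Sigma|/\delta'))$ queries estimate $\langle c',h'\rangle$ within $\xi|h'|$. With a suitable constant, all estimates in the trial are this accurate with probability at least $1-\delta'$. Assume that they are.

Substituting the estimates in (3) gives a concave quadratic function of the transition probabilities. It differs from $\Gamma(c',h)$ by at most $\beta\xi|h|$. A rational convex quadratic program can be solved exactly in polynomial time [7], so we can maximize this function over the simplex.

Round the solution down to $O(\log(W/\zeta))$ binary digits, and send the remaining probability to the rejecting state. This loses at most $\zeta$ and keeps all numbers of polynomial length. Let $\hat h$ be the resulting mean row, and let $h^*$ maximize the true gain.

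The zero row has gain zero, and $\beta\xi\le\alpha/2$. Hence $\alpha|h^*|\le\beta|c'|$ and $(\alpha/2)|\hat h|\le\beta|c'|+\zeta$. It follows that

$$\Gamma(c',h^*)-\Gamma(c',\hat h)\le\zeta+\beta\xi\big(|h^*|+|\hat h|\big)\le\frac{6\xi}{\alpha}|c'|+2\zeta .$$

Averaging over $a$ and using (2) gives (7). $\square$

Call a trial *ideal* if each inaccurate estimate is replaced by the exact value. An ideal trial always satisfies (7), and it coincides with the actual trial with probability at least $1-\delta'$. The next subsection analyzes ideal trials.

### 4.2. Analysis of the Approximation Error

The objects defined here depend on an optimal automaton. They are used only in the proof.

Take an automaton attaining $\mathrm{opt}_{n,\alpha}$ and form its product with the sampler. The product has width at most $w$, and its state determines the sampler state. Let $g$ be the indicator of its language, and put

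$$\eta=\|f-g\|^2\le\mathrm{opt}_{n,\alpha}/\alpha .$$

Let $X\sim\mathcal D$, and let $Q_t$ be the product state after $t$ letters. The row $g_t=g\cdot X_{(0,t]}$ depends only on $Q_t$. Norms at time $t$ are taken at the sampler state determined by $Q_t$.

For $s<t$ and a pair $(q,q')$ of positive probability, let $\nu_{s,t}^{q,q'}$ be the law of $X_{(s,t]}$ given $Q_s=q$ and $Q_t=q'$. The probability of a word is a product along its run. This gives the following *Markov property*: conditioned on the states at any fixed set of times, the fragments between consecutive times and the final suffix are independent. The fragments have the laws $\nu$, and the suffix is generated by the sampler. Define

$$T_{s,t}\,e=\mathbb E_{z\sim\nu_{s,t}^{Q_s,Q_t}}[e\cdot z].$$

For each $t$ and each possible pair $(q,q')$, draw a *table* of $M$ words from $\nu_{\pi(t),t}^{q,q'}$. Also draw uniform indices $J_{t,1},\dots,J_{t,k}\in\{1,\dots,M\}$. All these draws are independent of each other and of $X$. Let $Z_t$ be the table selected by $(Q_{\pi(t)},Q_t)$. Define

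$$\widehat T_t\,e=\frac1M\sum_{i=1}^M e\cdot Z_t[i],\qquad c_0=f,\qquad c_t=\frac1k\sum_{j=1}^k c_{\pi(t)}\cdot Z_t[J_{t,j}].$$

There are two stages of sampling because the tables will be correlated with the pools, and hence with the functions $G_t$. The indices remain independent of them.

Let $\mathcal F_s$ be generated by $X_{(0,s]}$ and by the tables and indices of times at most $s$. If $e$ is an $\mathcal F_s$-measurable function on $\Sigma^{\ell-s}$, then (2) and Jensen's inequality give

$$T_{s,t}\,e=\mathbb E[e\cdot X_{(s,t]}\mid\mathcal F_s,Q_t],\qquad \mathbb E\|T_{s,t}\,e\|^2\le\mathbb E\|e\|^2 . \tag{8}$$

For $s=\pi(t)$, the average $\widehat T_te$ has mean $T_{s,t}e$ given $\mathcal F_s$ and $X$. Moreover,

$$\mathbb E\|\widehat T_te-T_{s,t}e\|^2=\frac1M\,\mathbb E\|e\cdot X_{(s,t]}-T_{s,t}e\|^2\le\frac1M\,\mathbb E\|e\|^2 . \tag{9}$$

All these averaging operations preserve the expected value of $|c|$ for a row $c$. Thus every row obtained from $f$ by applying them successively satisfies $\mathbb E\|c\|^2\le\mathbb E|c|=p$.

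Finally, put

$$v(s,t)=\mathbb E\|c_s\cdot X_{(s,t]}-T_{s,t}c_s\|^2,\qquad v_t=v(\pi(t),t).$$

Over the indices of time $t$, the row $c_t$ has mean $\widehat T_tc_{\pi(t)}$. The expected empirical variance of a sample is at most the true variance, so

$$\mathbb E\|c_t-\widehat T_tc_{\pi(t)}\|^2\le v_t/k . \tag{10}$$

**Lemma 3.** $\ \sum_{t=1}^\ell v_t\le2d\eta$.

**Proof.** Put $e_s=\mathbb E\|c_s-g_s\|^2$ and $r(s,t)=\mathbb E\|T_{s,t}c_s-g_t\|^2$. The row $g_s\cdot X_{(s,t]}=g_t$ depends only on $Q_t$. By (2), (8) and the decomposition into variance and squared bias,

$$e_s=v(s,t)+r(s,t). \tag{11}$$

A *dyadic interval* is one of the form $(i2^j,(i+1)2^j]\subseteq(0,\ell]$. Let $(s,t]$ be such an interval of length at least two, with midpoint $u$. Then $\pi(u)=s$.

Given $\mathcal F_s$ and $X$, the row $c_u$ has mean $T_{s,u}c_s$. By (9) and (10), its expected variance is at most $(1/k+1/M)\,v(s,u)$. Hence

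$$e_u\le r(s,u)+\frac2k\,v(s,u)=e_s-\Big(1-\frac2k\Big)v(s,u).$$

The Markov property gives $T_{u,t}T_{s,u}c_s=\mathbb E[c_s\cdot X_{(s,t]}\mid\mathcal F_s,Q_u,Q_t]$. Therefore

$$\mathbb E[T_{u,t}c_u\mid\mathcal F_s,Q_t]=T_{s,t}c_s ,$$

and Jensen's inequality yields $r(u,t)\ge r(s,t)$. Using (11) twice,

$$v(u,t)=e_u-r(u,t)\le v(s,t)-\Big(1-\frac2k\Big)v(s,u).$$

In particular, $v(s,u)+v(u,t)\le v(s,t)/(1-2/k)$.

We have $v(0,\ell)\le e_0=\eta$ and $(1-2/k)^d\ge1/2$. So the sum of $v$ over the dyadic intervals of any one length is at most $2\eta$. There are $d$ lengths, and the intervals $(\pi(t),t]$ are distinct dyadic intervals. $\square$

The algorithm cannot sample the laws $\nu$, because it does not know the optimal automaton. The next lemma shows that counterexamples supply all the fragments that matter, regardless of the value of $p$.

**Lemma 4.** *The tables and the pools can be coupled, independently of $X$ and the indices, so that the following holds. For each $t<\ell$ there is a row $c_t^\circ\in\mathcal L_t$, determined by the coupling, $X_{(0,t]}$ and the indices, such that*

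$$c_t^\circ\le c_t,\qquad \mathbb E|c_t-c_t^\circ|\le\tau p/2 .$$

**Proof.** Fix a time $1\le t<\ell$, and let $\varphi$ be the law of a fragment in $U_t$. There are at most $w^2M$ table entries for this time. Assign to each entry its own block of $N$ fragments from the pool.

Consider an entry whose law must be $\nu$. Call $u$ *hidden for $\nu$* if $\varphi(u)<\theta\nu(u)$, and let $B$ be the set of hidden words. Then $\varphi(B)\le\theta$. Inspect the fragments of the block in order. On seeing $u$, take at most one of the following actions:

- If $u\notin B$, stop and output $u$ with probability $\theta\nu(u)/(2\varphi(u))$.
- With probability $\theta\nu(B)/2$, stop and output a fresh word from $\nu$ conditioned on $B$.

Both probabilities are at most $1/2$, so the actions can be made mutually exclusive. If the block is exhausted, output a fresh word from $\nu$.

Each inspection outputs any given word $u$ with probability $\theta\nu(u)/2$. Thus the entry has law $\nu$, and its value is independent of whether the block was exhausted. Call the entry *missed* unless it was produced by the first action. Given that its value is any particular word outside $B$, it is missed with probability at most $e^{-\theta N/2}$. Different entries use independent blocks and coins, so the tables have the required joint law.

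Define $c_t^\circ$ by the recursion for $c_t$, with missed entries replaced by $\bot$. Then $c_t^\circ\in\mathcal L_t$ and $c_t^\circ\le c_t$.

Expanding the recursion writes $c_t$ as an average of rows $f\cdot z_1\cdots z_r$ with $r\le d$. The row $c_t^\circ$ omits the terms that contain a missed entry. For each term, the Markov property shows that the word $x'=z_1\cdots z_rX_{(t,\ell]}$ has law $\mathcal D$.

Conditioned on $x'\in E$, the fragment $z_i$ has the law $\varphi$ of the corresponding pool. So it is hidden for one of the at most $w^2$ relevant laws with probability at most $w^2\theta$. Also, given $X$, the indices and $z_i$, whether $z_i$ is missed is independent of the other fragments. Consequently,

$$\mathbb P[x'\in E\text{ and some }z_i\text{ is missed}]\le d\,p\,\big(w^2\theta+e^{-\theta N/2}\big)\le\tau p/2 .$$

The average of these probabilities over the terms is $\mathbb E|c_t-c_t^\circ|$. $\square$

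**Proposition 1.** *The output $H$ of an ideal trial satisfies*

$$\mathbb E\,\mathcal E_\alpha(H)\le(1+\gamma/2)\,\mathrm{opt}_{n,\alpha}+\epsilon p/4 .$$

**Proof.** Let $\omega$ consist of the pools, the tables, the coins of the coupling, and the randomness used for estimates. It determines all the functions $G_t$, and it is independent of $X$ and the indices. Let $h_0$ be the row computed by the initial state before step 3. Put

$$\Phi_0=\mathbb E\,\Gamma(f,h_0),\qquad \Phi_t=\mathbb E\,G_t(c_t)\quad(1\le t\le\ell).$$

We prove in three steps that

$$\Phi_{t-1}\ge\Phi_t-\frac{v_t}{2\lambda k}-3\tau p . \tag{12}$$

*Step 1: reading a letter.* Let $\sigma$ be the sampler state at time $t-1$, and write $c^\circ=c^\circ_{t-1}$. Then $\Phi_{t-1}\ge\mathbb E\,\Gamma(c^\circ,h_{\sigma,c^\circ})$. This is an equality for $t=1$, and otherwise it follows from monotonicity of $G_{t-1}$. Now (7), Lemma 1(1) and Lemma 4 give

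$$\Phi_{t-1}\ge\mathbb E\,G_t(c^\circ\cdot X_t)-\tau p\ge\mathbb E\,G_t(c_{t-1}\cdot X_t)-2\tau p . \tag{13}$$

*Step 2: forgetting the short fragments.* Let $s=\pi(t)$. Iterating $\pi$ from $t-1$ reaches $s$. So there are times $s=t_0<t_1<\dots<t_r=t-1$ with $\pi(t_i)=t_{i-1}$ and $0\le r\le d$.

Let $\mathcal H$ be generated by $\omega$, $\mathcal F_s$ and $Q_t$. Define

$$\tilde c=\mathbb E[c_{t-1}\cdot X_t\mid\mathcal H],\qquad \hat c=\widehat T_tc_s .$$

The function $G_t$ is fixed given $\mathcal H$, so convexity yields $\mathbb E\,G_t(c_{t-1}\cdot X_t)\ge\mathbb E\,G_t(\tilde c)$.

To compare $\tilde c$ with $\hat c$, set $b_0=\bar b_0=c_s$ and

$$b_i=\widehat T_{t_i}b_{i-1},\qquad \bar b_i=T_{t_{i-1},t_i}\bar b_{i-1}.$$

Averaging over the independent indices of times $t_1,\dots,t_r$ gives $\tilde c=\mathbb E[b_r\cdot X_t\mid\mathcal H]$. The state $Q_t$ is determined by $Q_{t-1}$ and $X_t$, so the Markov property gives $T_{s,t}c_s=\mathbb E[\bar b_r\cdot X_t\mid\mathcal H]$. Furthermore,

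$$b_i-\bar b_i=T_{t_{i-1},t_i}(b_{i-1}-\bar b_{i-1})+(\widehat T_{t_i}-T_{t_{i-1},t_i})\,b_{i-1}.$$

Given $\mathcal F_{t_{i-1}}$ and $X$, the first term is fixed and the second has mean zero. By (8) and (9), each step therefore increases the mean square by at most $p/M$. Using Jensen's inequality and (2), we obtain

$$\mathbb E\|\tilde c-T_{s,t}c_s\|^2\le\mathbb E\|b_r-\bar b_r\|^2\le dp/M .$$

Also $\mathbb E\|\hat c-T_{s,t}c_s\|^2\le p/M$ by (9). Hence $\mathbb E\|\hat c-\tilde c\|^2\le4dp/M$. Lemma 1(2) and Cauchy–Schwarz give

$$\mathbb E\,G_t(c_{t-1}\cdot X_t)\ge\mathbb E\,G_t(\hat c)-\frac2\lambda\sqrt p\,\sqrt{\frac{4dp}{M}}\ge\mathbb E\,G_t(\hat c)-\tau p . \tag{14}$$

*Step 3: drawing the long fragments.* Condition on everything except the indices of time $t$. Then $G_t$ is fixed and $c_t$ has mean $\hat c$. By Lemma 1(3) and (10),

$$\mathbb E\,G_t(\hat c)\ge\Phi_t-\frac{v_t}{2\lambda k}. \tag{15}$$

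Inequalities (13)–(15) prove (12).

At time $\ell$, rows are numbers, and both $0$ and $1$ are available. Since $\pi(\ell)=0$, we have $\mathbb E[c_\ell\mid Q_\ell]=\mathbb E[f(X)\mid Q_\ell]$. The gain is affine in its first argument, so

$$\Phi_\ell\ge\mathbb E\,\Gamma(c_\ell,g_\ell)=\Gamma(f,g).$$

Sum (12) over $t$ and apply Lemma 3:

$$\Phi_0\ge\Gamma(f,g)-\frac{d\eta}{\lambda k}-3\ell\tau p\ge\Gamma(f,g)-\lambda\eta-\frac{\epsilon p}{4}.$$

By (4), this implies

$$\mathbb E\,\mathcal E_\alpha(h_0)\le\mathrm{opt}_{n,\alpha}+2\lambda\eta+\frac{\epsilon p}{4}\le\Big(1+\frac\gamma2\Big)\mathrm{opt}_{n,\alpha}+\frac{\epsilon p}{4}.$$

Finally, a word uses one transition in each layer. Thus step 3 of Algorithm 1 puts each word $x$ in $H$ with probability exactly $h_0(x)$. Since $\mathcal E_\alpha$ is affine, this step preserves its expectation. $\square$

### 4.3. Characterization of the Error Language

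**Theorem 1.** *Let $\mathcal D$ be given by a sampler of width $m$, and let $E\subseteq\Sigma^\ell$ be any language with $p=\mathcal D(E)>0$. Given $n$, a rational $\alpha\in(0,1/2]$, rational $\gamma,\epsilon,\delta\in(0,1)$, and the oracles $\mathbf{MQ}$ and $\mathbf{EX}^+$, one can compute a DFA $H$ such that, with probability at least $1-\delta$,*

$$\mathcal E_\alpha(H)\le(1+\gamma)\,\mathrm{opt}_{n,\alpha}+\epsilon p .$$

*The DFA has at most $W$ states, with $W$ as in (6). The running time is polynomial in $W$, the input length and $\log(1/\delta)$. The number of calls to $\mathbf{EX}^+$ is polynomial in $nm\ell/(\alpha\gamma\epsilon)$ and $\log(1/\delta)$. The value of $p$ is not needed.*

*In particular, $(nm\ell/\gamma\epsilon)^{O(\gamma^{-2}\log^2\ell)}$ states suffice for*

$$\mathcal D(H\oplus E)\le(1+\gamma)\,\mathrm{opt}_n+\epsilon p .$$

**Proof.** By Proposition 1 and Markov's inequality, an ideal trial satisfies

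$$\mathcal E_\alpha(H)\le\Big(1+\frac\gamma8\Big)\Big[\Big(1+\frac\gamma2\Big)\mathrm{opt}_{n,\alpha}+\frac{\epsilon p}4\Big]\le(1+\gamma)\,\mathrm{opt}_{n,\alpha}+\frac{\epsilon p}2$$

with probability at least $\gamma/9$. Run $\lceil(9/\gamma)\ln(3/\delta)\rceil$ independent trials. Choose $\delta'$ so that, except with probability $\delta/3$, all of them coincide with ideal trials. Except with probability $2\delta/3$, some output then satisfies the displayed bound.

Add the empty automaton to the outputs. Minimizing $\mathcal E_\alpha$ is equivalent to maximizing the score

$$S(H)=\mathcal D(H\cap E)-\alpha\mathcal D(H)=(1-\alpha)p-\mathcal E_\alpha(H).$$

Compute $\mathcal D(H)$ exactly. If it is positive, query random words conditioned on $H$ to estimate $S(H)$ within $\xi\mathcal D(H)$, where $\xi=\alpha\tau/8$. Polynomially many queries make all estimates this accurate, except with probability $\delta/3$. Return the candidate with the largest estimated score.

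The best candidate has nonnegative score, so its probability is at most $p/\alpha$. The selected candidate has nonnegative estimated score, so its probability is at most $p/(\alpha-\xi)\le2p/\alpha$. The selection therefore loses at most $3\xi p/\alpha\le\epsilon p/2$.

The resource bounds follow from Lemma 2 and (6), since a trial draws fewer than $\ell R$ counterexamples. For the last statement, take $\alpha=1/2$ and halve $\epsilon$. $\square$

If only additive accuracy is required, the counterexamples need not be supplied.

**Corollary 1.** *For a given sampler of width $m$ and any $E\subseteq\Sigma^\ell$, membership queries alone suffice to compute a DFA $H$ with*

$$\mathcal D(H\oplus E)\le(1+\gamma)\,\mathrm{opt}_n+\epsilon$$

*with probability at least $1-\delta$. The size and time bounds are those of Theorem 1 with $\alpha=1/2$. A nonempty output is always accompanied by a word of $E$.*

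**Proof.** Let $B$ be the number of counterexamples that Theorem 1 needs for confidence $1-\delta/2$. Draw and query $O((B+\log(1/\delta))/\epsilon)$ words from $\mathcal D$. If at least $B$ belong to $E$, use the first $B$ as the answers of $\mathbf{EX}^+$. They are independent and have the required law. Otherwise, return the empty DFA.

If $p\le\epsilon$, the empty DFA satisfies the bound. If $p>\epsilon$, a Chernoff bound shows that too few counterexamples appear with probability at most $\delta/2$. $\square$

Rare sets are often evaluated by precision and recall. Their harmonic mean is

$$F_1(H)=\frac{2\,\mathcal D(H\cap E)}{\mathcal D(H)+p}.$$

Let $F_n^*$ be its maximum over layered automata of width at most $n$.

**Corollary 2.** *With the sampler and oracles of Theorem 1, one can compute a DFA $H$ with $F_1(H)\ge F_n^*-\epsilon$, with probability at least $1-\delta$. It has $(nm\ell/\epsilon)^{O(\epsilon^{-4}\log^2\ell)}$ states. The running time is polynomial in this bound, the input length and $\log(1/\delta)$.*

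**Proof.** For each positive multiple $\rho\le1$ of $\epsilon/2$, apply Theorem 1 with $\alpha=\rho/2$ and with both accuracy parameters equal to $\epsilon/16$. Divide the failure probability among these runs and the estimates below.

We may assume $F_n^*\ge\epsilon$. Consider the value of $\rho$ with $\rho\le F_n^*<\rho+\epsilon/2$. The condition $F_1(A)\ge\rho$ is equivalent to $S(A)\ge\alpha p$. Since $\mathrm{opt}_{n,\alpha}\le p$, the output for this $\rho$ has $S(H)\ge\alpha p-\epsilon p/8$. Hence

$$F_1(H)=\frac{2\big(S(H)+\alpha\mathcal D(H)\big)}{\mathcal D(H)+p}\ge\rho-\frac\epsilon4\ge F_n^*-\frac{3\epsilon}4 .$$

For each output of positive probability, estimate its precision with $\mathbf{MQ}$ and its recall with $\mathbf{EX}^+$, both within $\epsilon/32$. The harmonic mean is $2$-Lipschitz in each argument, so this determines $F_1$ within $\epsilon/8$. Selecting the largest estimate loses at most $\epsilon/4$. $\square$

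## 5. Case Studies

We illustrate the results on tasks of the kind considered in [1]. These are consequences of the theorems, and no experiments are reported.

### 5.1. A Rare Trigger

Suppose that the errors lie in an unknown $n$-state regular language $A$, such as the logs that contain a particular long sequence of events. Suppose also that they make up nine tenths of its probability, with the remaining tenth chosen arbitrarily. Then $\mathrm{opt}_n\le p/9$.

The empty DFA meets the PAC criterion for every accuracy parameter above $p$. Given random counterexamples, Theorem 1 with small constant parameters returns a DFA with error at most $p/8$. Its precision and recall are both at least $7/8$, however small $p$ is.

Some source of counterexamples is necessary here. Under uniform sampling, $E$ could be a single unknown word, which membership queries need exponential time to find.

### 5.2. Counting Properties

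Competing automata may use different transitions at different positions. A deterministic machine with $n_0$ control states and $r$ counters, each changing by at most one per letter, has width at most $n_0(2\ell+1)^r$. This covers one-bracket Dyck languages and the counting properties of logs and DNA sequences studied in [1].

For fixed $\gamma$ and polylogarithmic $r$, Theorem 1 competes with all such machines in quasi-polynomial time. The learner does not need to know what they count.

### 5.3. Comparing Two Networks

Take $E=(C_1\oplus C_2)\cap\Sigma^\ell$ for two networks. Given random inputs on which they disagree, Corollary 2 describes their disagreement nearly as well as any $n$-state DFA. Neither network needs to have a small approximating automaton.

A poor result is also informative. With the stated confidence, $F_n^*\le F_1(H)+\epsilon$. A low score for the output therefore rules out a good description by *every* $n$-state DFA.

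## 6. Related Work

The problem comes from on-the-fly property checking [1] and from the extraction of automata from networks [2,8]. The analysis in [1] bounds the error of the returned DFA by its observed disagreements, without comparing it with other automata. Laumen, Snel and Vaandrager [9] learn minimal separating automata and apply them to describing bugs. Their goal is exact separation, whereas our black box need not agree with any small automaton.

Several papers treat imperfect regular targets. Ron and Rubinfeld [10] allow persistent random mistakes under the uniform distribution. Angluin, Kriķis, Sloan and Turán [11] allow malicious mistakes, at a cost that grows with their number. Here there may be exponentially many, in arbitrary positions. Ye et al. [4] study the effect of noise on an $L^*$-type learner, mainly by experiment.

The closest earlier algorithm with the same kind of output is that of Gopalan, Klivans and Meka [12]. It learns ordered branching programs under product distributions when the rows of the target have small covers. It does not provide a constant-factor comparison with the best program for an arbitrary target.

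Agnostic guarantees are known for related representations. Bakshi et al. [13] learn matrix product states from quantum samples with a polynomial increase in bond dimension, and proper learning is studied in [14]. These outputs are linear representations, which need not yield small deterministic automata. Gheorghiu [15] learns DNFs agnostically with circuit hypotheses. That work also queries Cartesian products of sampled fragments and adds up losses against one fixed comparator. Learning sparse sets from random positive examples was studied by De, Diakonikolas and Servedio [16].

Some restriction on the distribution is to be expected. Membership queries do not help distribution-free agnostic learning [17], and learning DFAs from examples alone is cryptographically hard [18]. The hardness of finding small consistent DFAs [19] is a reason to allow larger outputs, although it does not show that our size bound is necessary.

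Our proof uses several known ideas. Backward optimization at a finite list of points is the basis of point-based value iteration [20]. Approximating a mean by a short average is Maurey's method [21], used for clustering in [22]. The binary decomposition of time appears in private continual counting [23,24], and the smoothing in Section 3 follows [6]. What is new is their use to construct a DFA, through the variance bound of Lemma 3, the coupling of Lemma 4 and the recursion (12).

## 7. Conclusions

Under a known finite-state sampler on words of bounded length, the errors of any black-box classifier can be described by a DFA that is nearly as accurate as the best small automaton. For a fixed approximation factor, the DFA has quasi-polynomial size and is found in quasi-polynomial time. Given random counterexamples, the accuracy is relative to the failure probability, and the cost bound does not depend on how rare failures are.

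The construction is far too large for visual inspection, and its exponent is not practical. It remains open whether the same accuracy can be reached with polynomially many states, or in polynomial time.
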